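\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\begin{document}

\title{Asymptotically Exact Trade-off Between Link Quality and Beam Load under Uniform Probing in Dense mmWave Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Load-aware beam management gives up link quality in order to limit the number of users on each beam. We determine how much must be given up in a homogeneous model with $n$ beams and at most $M=\mu n$ users, who arrive and depart according to an arbitrary schedule fixed in advance. Each arrival probes a fixed number $B\ge2$ of uniformly random beams and stays on one of them until it departs. Link qualities are bounded and independent of the beam identities, the gap between the two strongest has density $\kappa>0$ at zero, and three-way near ties are negligible. Suppose that at each time the maximum load must be at most $\mu+\log_B\ln n+g$ with probability $1-1/n$. If $g\to\infty$, $g\le n^{1/7}$ and $g=o(\sqrt\mu)$, we prove that the smallest possible loss of link quality per arrival is
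\[
(1+o(1))\,\frac{8\alpha^3}{27\kappa g^2},
\]
where $-\alpha=-2.338\ldots$ is the largest zero of the Airy function. When $g/\sqrt\mu$ has a finite positive limit, the exact constant is given by a one-dimensional variational problem. In the same regimes, for independent uniform link qualities, the multiplicative load penalty of Contextual Combinatorial Beam Management (CCBM) either violates the cap or loses $\Omega(\ln n)$ times the optimum, for every penalty weight at least as large as the cap.
\end{abstract}

\section{Introduction}

Dense millimeter-wave (mmWave) networks serve a changing population of users through many narrow beams. A user can measure only a few beams before it connects. Choosing the strongest gives the best link but leaves the loads to chance. Choosing the least loaded discards the benefit of the measurements. A beam management scheme has to operate between these extremes.

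The CCBM framework of Li \emph{et al.}~\cite{li} does so with a multiplicative penalty. A user probes $B$ beams and joins the one that maximizes
\begin{equation}\label{eq:ccbm}
\frac{K_p-k_a}{K_p}\,r_a ,
\end{equation}
where $r_a$ is the quality of beam $a$, $k_a$ is its load, and $K_p$ is a penalty weight. In simulations, varying the weight traces a curve of reward against maximum load $L_{\max}$, from which an operating point is chosen. The theory in~\cite{li} concerns learning regret and does not address this curve. This leaves two questions. What is the best curve that any association rule can attain? How close can tuning the weight bring~\eqref{eq:ccbm} to it?

In this paper, we study both questions in a homogeneous model. Probes are uniformly random, link qualities are independent of the beam identities and satisfy Assumptions~\ref{as:bounded} and~\ref{as:ties}, and users come and go according to a schedule fixed in advance. We write the load cap as $K=\mu+\log_B\ln n+g$ and let $n,g\to\infty$, with $g/\sqrt\mu$ tending to a finite limit $\beta$. Our contributions are the following.
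\begin{itemize}
\item We prove that every online policy that respects the cap loses at least $(\I(\beta)-o(1))/(2\kappa g^2)$ in link quality per arrival. Here $\I(\beta)>0$ is a constrained minimum of relative Fisher information, and $\I(0)=16\alpha^3/27$.
\item For $g\le n^{1/7}$, we construct a centralized policy that attains this bound, including its constant, on all schedules at once. The slack $g$ may diverge arbitrarily slowly. Thus the headroom needed because there are many beams and the headroom needed to preserve link quality add, rather than multiply.
\item For $g\le n^{1/7}$ and independent uniform link qualities, we prove that rule~\eqref{eq:ccbm} with any $K_p\ge K$ needs $g=\Omega(\ln n)$ to respect the cap. Even then, its loss is $\Omega(\ln n)$ times the optimum.
\end{itemize}

\section{Related Works}

Load-aware association has been studied through optimization and distributed algorithms for massive MIMO and mmWave systems~\cite{beth,alizadeh}. The effect of a limit on the number of users per beam is evaluated numerically in~\cite{weedage}. These works use more detailed physical models than ours, and their aim is network design rather than an asymptotic limit over all online policies.

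If link qualities are ignored, our model is the balanced allocation problem of Azar \emph{et al.}~\cite{abku}. Without departures, joining the least loaded probe gives maximum load $\mu+\log_B\ln n+O(1)$~\cite{bcsv}. Bansal and Kuszmaul~\cite{bk} showed that this greedy rule can fail badly under departures, and designed a two-choice rule with maximum load $\mu+O(\log M)$. Bender \emph{et al.}~\cite{bkss} obtain $\mu+O(1)$ by relocating users, which we do not allow.

The closest earlier guarantee is also in~\cite{bk}. When only a fraction $\theta$ of arrivals get a second choice, as in the process of~\cite{ptw}, they obtain maximum load $\mu+O(\theta^{-1}\log M)$. As explained in Sec.~\ref{sec:eval}, this yields loss $\delta$ with headroom $O(\delta^{-1/2}\log M)$. In its range of parameters, Corollary~\ref{cor:main} replaces this product by a sum and proves the sum optimal. We know of no earlier matching bounds for the loss of link quality as a function of the cap.

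Several of our tools have precedents. Inverse-square trade-offs for a single queue go back to Berry and Gallager~\cite{berry}, and drift control with quadratic cost appears in dynamic pricing of queues~\cite{kim}. The dual form of Fisher information is classical~\cite{huber}, and its minimization under support and moment constraints has been studied, for example in~\cite{bercher}. We claim no novelty for the variational calculation itself. Routing by ratios of a weight function is the principle of insensitive load balancing~\cite{bjp}. From~\cite{bk} we take the ideas of making the state distribution independent of the schedule and of realizing a target law by pairwise biases. Padding with dummy users appears in~\cite{bkss}, and our arguments over successive load levels follow~\cite{abku}.

\section{Preliminaries of the Load Profile}

Our bounds are expressed through the distribution of the rescaled load $(k-\mu)/g$ of a typical beam. We write its density as $\psi^2$. Let $\mathcal A$ be the set of locally absolutely continuous functions $\psi:\mathbb R\to[0,\infty)$ that vanish on $[1,\infty)$ and satisfy $\int\psi^2=1$ and $\int x\psi^2\ge0$. For $\beta\ge0$, define
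\begin{equation}\label{eq:Q}
Q_\beta(\psi)=\int\bigl(2\psi'(x)+\beta^2x\psi(x)\bigr)^2dx,
\qquad \I(\beta)=\inf_{\psi\in\mathcal A}Q_\beta(\psi).
\end{equation}
Thus $Q_0(\psi)$ is the Fisher information of $\psi^2$. For $\beta>0$, $Q_\beta(\psi)$ is its Fisher information relative to $\mathcal N(0,\beta^{-2})$.

Call $\psi\in\mathcal A$ a \emph{smooth profile} if it is $C^\infty$, has compact support in $(-\infty,1)$, and satisfies $\int x\psi^2=0$ and $\psi(0)>0$. The next lemma is proved in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
The infimum in~\eqref{eq:Q} is unchanged if it is restricted to smooth profiles. Moreover, $\I(0)=16\alpha^3/27$, and $0<\I(\beta)<\infty$ for every $\beta\ge0$.
\end{lemma}

\section{Problem Formulation}

\begin{table}[h]
\centering
\caption{Notations and Definitions.}
\begin{tabular}{|l|l|}
\hline
\textbf{Symbol} & \textbf{Description}\\ \hline
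$n$, $B$ & Number of beams; number of probes per arrival\\ \hline
$M$, $\mu$ & Bound on the number of users present; $\mu=M/n$\\ \hline
$\ell$, $|\ell|$, $L_{\max}$ & Load vector; its sum; its largest entry\\ \hline
$N_h$ & Number of beams with load at least $h$\\ \hline
$a_j$, $r_j$ & Beam and quality of the $j$-th strongest probe\\ \hline
$D$, $F$, $\kappa$ & Gap $r_1-r_2$; its distribution function; its density at zero\\ \hline
$K$, $g$ & Integer load cap; slack $g=K-\mu-\log_B\ln n$\\ \hline
$\delta$ & Loss of link quality per arrival\\ \hline
\end{tabular}
\end{table}

A \emph{schedule} is a finite sequence of arrivals and departures of named users. It starts from the empty network and never has more than $M$ users present. Each arrival observes $B\ge2$ probes $(a_1,r_1),\dots,(a_B,r_B)$, numbered so that $r_1\ge\dots\ge r_B$. The beams $a_1,\dots,a_B$ are independent and uniform on $[n]=\{1,\dots,n\}$, with repetitions allowed. The quality vector $(r_1,\dots,r_B)$ is independent of the beams and has a fixed law. It need not come from independent measurements. Different arrivals have independent probes, and a handover is modeled as a departure followed by a fresh arrival.

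A \emph{policy} assigns each arrival to one of its probes, say the $j$-th, and incurs the \emph{loss} $r_1-r_j$. The user stays on $a_j$ until it departs. A policy may be randomized and may use $n$, $M$, the law of the qualities and the entire past. It does not see the future of the schedule.

A policy is \emph{$(K,\delta)$-feasible} if, for every schedule,
\begin{enumerate}
\item at the end of the schedule, $\Pr(L_{\max}>K)\le1/n$; and
\item the expected total loss is at most $\delta$ times the number of arrivals.
\end{enumerate}
A prefix of a schedule is a schedule, so the first condition holds at every time. By averaging, both conditions extend to random schedules that are independent of the probes and of the policy's randomness. Let $\delta^*(n,M,K)$ be the infimum of those $\delta$ for which a $(K,\delta)$-feasible policy exists.

We fix $B$ and the law of the qualities, and consider sequences of parameters such that
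\begin{equation}\label{eq:regime}
n\to\infty,\qquad g=K-\mu-\log_B\ln n\to\infty,\qquad g/\sqrt\mu\to\beta\in[0,\infty).
\end{equation}
In particular, $\mu\to\infty$ and $g=o(\mu)$. All estimates are for sufficiently large $n$ along the sequence. Implied constants may depend on $B$, $\beta$, the law of the qualities, and the fixed profile or test function in use.

\section{Reversible Beam Association}\label{sec:policy}

Our policy keeps $M$ \emph{seats}. Each seat $j$ carries a beam $\sigma_j$, whether or not a user occupies it, and each present user is served by the beam of its seat. The seat loads $\ell(\sigma)$ therefore dominate the true loads. The policy maintains
\[
\sigma\sim\pi,\qquad \pi(\sigma)\propto w(\ell(\sigma)),\qquad \sigma\in[n]^M,
\]
for a weight function $w$ with two factors. The first shapes the loads of typical beams, and the second controls the few heaviest beams.

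\textbf{Profile Weight}: Fix a smooth profile $\psi$, and $R\ge2$ such that its support lies in $[1-R,1)$. Put $\gamma=g-4$ and $x_k=(k-\mu)/\gamma$. For integers $k\ge0$, let $\chi(k)$ be the point of $[1-R\gamma/\mu,\,1+R\gamma/\mu]$ nearest to $(k+1)/\mu$, and define
\begin{equation}\label{eq:omega}
\rho(k)=\frac{\psi(x_k)^2+\gamma^{-3}e^{-|x_k|}}{\gamma},
\qquad
\omega(k)=\chi(k)\,\frac{\rho(k+1)}{\rho(k)} .
\end{equation}

\textbf{Tail Weight}: Let $H=\lceil\mu+\gamma\rceil$ and $\varphi(s)=\min\{1,(16Bs)^{B-1}\}$. Fix $A\ge1$ so large that $(1+A)^{(B-1)/A}\le1.05$. For a load vector $\ell$ with any sum, define
\begin{equation}\label{eq:w}
W(\ell)=\prod_{h>H}\ \prod_{j=1}^{N_h}\varphi\Bigl(\frac{N_{h-1}+Aj}{n}\Bigr),
\qquad
w(\ell)=W(\ell)\prod_{i=1}^n\ \prod_{k=0}^{\ell_i-1}\omega(k).
\end{equation}
Note that $0<W\le1$. The term $Aj$ limits the influence of one load level on the next. Given the loads $\ell$ of $M-1$ seats, the conditional probability under $\pi$ that the remaining seat carries beam $i$ is $y_i/n$, where
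\[
t_i=\frac{w(\ell+e_i)}{w(\ell)},\qquad \bar t=\frac1n\sum_it_i,\qquad y_i=\frac{t_i}{\bar t},
\]
and $e_i$ is the $i$-th unit vector.

\textbf{Near-tie Selection}: We must realize this conditional law exactly, using only the probed beams and losing little quality. Let $S=\{i:y_i<1/2\}$ and $s=|S|/n$. The \emph{base choice} is $a_1$ if $a_1\notin S$. Otherwise it is the probed beam with the smallest $\ell_i$, with ties broken by beam index. Let $q_i/n$ be the probability that the base choice is $i$, and put $u_i=y_i-q_i$. For $a\notin S$, define
\begin{equation}\label{eq:p}
p(a,b)=\frac{1}{1-s}\begin{cases}u_b,& b\in S,\\ (u_b-u_a)^+,& b\notin S.\end{cases}
\end{equation}
Draw $U$ uniformly from $[F(D-),F(D)]$. Then $U$ is uniform on $[0,1]$, it is independent of the probed beams, and $D=F^{-1}(U)$ almost surely. If $a_1\notin S$, the user switches to $a_2$ exactly when $U\le p(a_1,a_2)$. In this way the switches fall on the users who lose least from them. Algorithm~\ref{alg} gives the full procedure.

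\begin{algorithm}[h]
\caption{Reversible Beam Association}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\sigma\sim\pi$ and mark all seats vacant;
\FOR{each event of the schedule}
\IF{a user departs}
\STATE Mark its seat vacant and leave $\sigma$ unchanged;
\ELSE
\STATE Give the arrival the lowest-numbered vacant seat $j$;
\STATE Compute $S$ and $p$ from the loads $\ell$ of the other $M-1$ seats;
\STATE Observe the probes, draw $U$, and set $\sigma_j$ to the base choice;
\STATE If $a_1\notin S$ and $U\le p(a_1,a_2)$, set $\sigma_j\leftarrow a_2$;
\STATE Connect the user to beam $\sigma_j$;
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We impose two conditions on the link qualities.

\begin{assumption}[Bounded Quality]\label{as:bounded}
All qualities lie in $[0,r^{\max}]$.
\end{assumption}

\begin{assumption}[Near Ties]\label{as:ties}
There is $\kappa\in(0,\infty)$ such that $F(x)=(\kappa+o(1))x$ as $x\downarrow0$. If $B\ge3$, then also $\Pr(r_1-r_3\le x)=o(x)$.
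\end{assumption}

Both hold for the order statistics of $B$ independent measurements with a common bounded density $f_0$ on $[0,r^{\max}]$. In that case $\kappa=B(B-1)\int f_0^2F_0^{B-2}$, where $F_0$ is the distribution function of $f_0$. For the uniform density, $\kappa=B/r^{\max}$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:bounded} and~\ref{as:ties} and condition~\eqref{eq:regime} hold.
\begin{enumerate}
\item[(a)] $\liminf 2\kappa g^2\,\delta^*(n,M,K)\ge\I(\beta)$.
\item[(b)] If also $g\le n^{1/7}$, then $\lim 2\kappa g^2\,\delta^*(n,M,K)=\I(\beta)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Under Assumptions~\ref{as:bounded} and~\ref{as:ties}, let $\delta\to0$ with $\delta\ge n^{-1/4}$ and $\delta\mu\to\infty$. The smallest $K$ that admits a $(K,\delta)$-feasible policy is
\[
\mu+\log_B\ln n+(1+o(1))\sqrt{\frac{8\alpha^3}{27\kappa\delta}} .
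\]
\end{corollary}

The corollary follows from the case $\beta=0$, applied with $g$ asymptotic to $1\pm\varepsilon$ times the square root, because feasibility is monotone in $K$. We now prove the two parts of the theorem.

\subsection{Lower bound for all policies}

The \emph{churn schedule} consists of $M$ arrivals followed by $T$ rounds. In each round, a uniformly random present user departs and a new user arrives. The first lemma shows that keeping the loads concentrated under churn costs link quality.

\begin{lemma}\label{lem:drift}
Let $n\to\infty$, and let $\gamma\to\infty$ be any scale with $\gamma/\sqrt\mu\to b\in[0,\infty)$. Suppose that a policy has expected total loss at most $\delta(M+T)$ on the churn schedule, where $T\ge M^2$. Let $\nu_n$ be the law of $(\ell_i-\mu)/\gamma$ for a uniformly random beam $i$ at the start of a uniformly random round. If $\nu_n$ converges weakly to a probability measure $\nu$ and $2\kappa\gamma^2\delta\to J<\infty$, then $\nu$ has a density $\psi^2$, where $\psi\ge0$ is locally absolutely continuous and $Q_b(\psi)\le J$.
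\end{lemma}

\begin{proof}
Fix $\zeta\in C_c^\infty(\mathbb R)$ and define
\[
z(k)=\frac{2}{\kappa\gamma}\,\zeta\Bigl(\frac{k-\mu}{\gamma}\Bigr),
\qquad \Phi(\ell)=\sum_i\sum_{k=0}^{\ell_i-1}z(k).
\]
Condition on the history up to a round that starts with loads $\ell$. The departure changes $\Phi$ by $-\sum_i(\ell_i/M)z(\ell_i-1)$ in expectation. Let $\ell^-$ be the loads after the departure, and let $z_j=z(\ell^-_{a_j})$. Choosing probe $j$ adds $z_j$ to $\Phi$. For every $j$,
\[
z_j-(r_1-r_j)\le z_1+(z_2-z_1-D)^++2\|z\|_\infty\one\{r_1-r_3\le2\|z\|_\infty\},
\]
where the last term is omitted if $B=2$.

By Assumption~\ref{as:ties}, the last term has mean $o(\gamma^{-2})$. The same assumption gives $\E(x-D)^+=\int_0^{x^+}F=(\kappa/2+o(1))(x^+)^2$ as $x\to0$. Given $\ell^-$, the variables $z_1,z_2$ are independent and identically distributed, and independent of $D$. Hence $\E((z_2-z_1)^+)^2=\operatorname{Var}z_1\le\E z_1^2$, and the right side above has conditional mean at most
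\[
\frac1n\sum_i\Bigl[z(\ell_i^-)+\frac\kappa2z(\ell_i^-)^2\Bigr]+o(\gamma^{-2}).
\]
Replacing $\ell^-$ by $\ell$ changes this by $O(\gamma^{-2}/n)$. Therefore the expected loss in the round, minus the expected change of $\Phi$ over the round, is at least
\[
\frac1n\sum_i\Bigl[\frac{\ell_i}{\mu}z(\ell_i-1)-z(\ell_i)-\frac\kappa2z(\ell_i)^2\Bigr]-o(\gamma^{-2}).
\]
With $x=(\ell_i-\mu)/\gamma$, Taylor's theorem shows that the bracket equals
\[
\frac{2}{\kappa\gamma^2}\bigl[b^2x\zeta(x)-\zeta'(x)-\zeta(x)^2+o(1)\bigr],
\]
uniformly in $\ell_i$. Now average over the $T$ rounds. Since $|\Phi|\le M\|z\|_\infty$ and $T\ge M^2$, the telescoping term contributes $o(\gamma^{-2})$. Passing to the limit gives
\[
\int\bigl(b^2x\zeta-\zeta'-\zeta^2\bigr)\,d\nu\le J/4 .
\]

Optimizing over scalar multiples of $\zeta$ yields $|\int(b^2x\zeta-\zeta')\,d\nu|^2\le J\int\zeta^2d\nu$. By the Riesz representation theorem, there is $v\in L^2(\nu)$ with $\int v^2d\nu\le J$ such that $\nu'=(v-b^2x)\nu$ in the sense of distributions. The right side is a locally finite measure, so $\nu$ has a density $f$. The right side is then a locally integrable function, so $f$ can be taken locally absolutely continuous, with $f'=(v-b^2x)f$.

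Put $\psi=\sqrt f$. As $\varepsilon\downarrow0$, the derivative of $2\sqrt{f+\varepsilon}$ converges to $(v-b^2x)\psi$ in $L^2_{\rm loc}$, by dominated convergence. Hence $\psi$ is locally absolutely continuous and $2\psi'+b^2x\psi=v\psi$. It follows that $Q_b(\psi)\le J$.
\end{proof}

The second lemma shows that typical beams cannot use the top $\log_B\ln n$ levels below the cap. Its proof is in Appendix~\ref{app:excess}.

\begin{lemma}\label{lem:excess}
Under~\eqref{eq:regime}, every $(K,\delta)$-feasible policy satisfies
\[
\E\sum_i\bigl(\min\{\ell_i,K\}-\mu-g\bigr)^+=O(n)
\]
at the start of each round of the churn schedule, uniformly over rounds and policies.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $(K,\delta)$-feasible policies along a subsequence on which $2\kappa g^2\delta\to J<\infty$. It suffices to show that $J\ge\I(\beta)$. Define $\nu_n$ as in Lemma~\ref{lem:drift}, with $\gamma=g$ and $T=M^2$. Let $\tilde\nu_n$ be the same law conditioned on $L_{\max}\le K$. The two laws differ by at most $1/n$ in total variation.

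Every load vector at the start of a round has average $\mu$, so $\tilde\nu_n$ has mean zero. Lemma~\ref{lem:excess} gives $\int(x-1)^+d\tilde\nu_n=O(1/g)$. Thus $\int|x|\,d\tilde\nu_n=2\int x^+d\tilde\nu_n\le2+o(1)$. Along a further subsequence, both laws converge to a probability measure $\nu$ supported on $(-\infty,1]$. The means of the positive parts converge, and Fatou's lemma applies to the negative parts, so $\int x\,d\nu\ge0$. The function $\psi$ supplied by Lemma~\ref{lem:drift} therefore belongs to $\mathcal A$, and $J\ge Q_\beta(\psi)\ge\I(\beta)$.
\end{proof}

\subsection{Matching upper bound}

In this subsection $g\le n^{1/7}$, and the notation is that of Sec.~\ref{sec:policy}. We first estimate the profile weight.

\begin{lemma}\label{lem:omega}
We have $\eta:=\sup_k|\omega(k)-1|=O(\gamma^{-1/4})$, and
\[
\sum_k\rho(k)(\omega(k)-1)^2\le\frac{Q_\beta(\psi)+o(1)}{\gamma^2}.
\]
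\end{lemma}

\begin{proof}
Let $\Psi_k=(\psi(x_k),\gamma^{-3/2}e^{-|x_k|/2})\in\mathbb R^2$, so that $\rho(k)=\|\Psi_k\|^2/\gamma$. Let $V_k=\sqrt{\chi(k)}\,\Psi_{k+1}-\Psi_k$. The triangle inequality gives
\[
|\sqrt{\omega(k)}-1|\le\|V_k\|/\|\Psi_k\| .
\]
Since $\chi(k)=1+O(1/\gamma)$, the second coordinate of $V_k$ is $O(1/\gamma)$ times that of $\Psi_k$.

The first coordinate of $V_k$ vanishes unless $x_k$ is within $1/\gamma$ of the support of $\psi$. Consider these $O(\gamma)$ indices. Because $\psi\ge0$, Taylor's theorem gives $(\psi')^2\le2\|\psi''\|_\infty\psi$. The first coordinate is therefore $O(\sqrt{\psi(x_k)}/\gamma+\gamma^{-2})$. For these indices, $\|\Psi_k\|$ is at least $\psi(x_k)$ and is also $\Omega(\gamma^{-3/2})$, so it is $\Omega(\sqrt{\psi(x_k)}\,\gamma^{-3/4})$. This proves the bound on $\eta$.

For the same indices, $\chi(k)=(k+1)/\mu=1+(\beta^2x_k+o(1))/\gamma$. The first coordinate of $V_k$ thus equals
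\[
\gamma^{-1}\bigl[\psi'(x_k)+\beta^2x_k\psi(x_k)/2+o(1)\bigr].
\]
A Riemann sum gives $\gamma^{-1}\sum_k\|V_k\|^2=(Q_\beta(\psi)/4+o(1))/\gamma^2$. The second claim follows because $(\omega-1)^2=(4+o(1))(\sqrt\omega-1)^2$ uniformly in $k$.
\end{proof}

We may now assume $\eta\le0.05$. Next we bound the ratios $t_i$ for an arbitrary load vector. Adding a user to a beam of load $k$ increases $N_{k+1}$ by one and leaves the other $N_h$ unchanged. This affects $W$ in two ways.
\begin{itemize}
\item If $k\ge H$, it creates the factor $\varphi((N_k+A(N_{k+1}+1))/n)$. Since $N_{k+1}+1\le N_k$, this factor lies between $\varphi(N_k/n)$ and $\varphi((1+A)N_k/n)$.
\item If $k\ge H-1$, it increases the arguments of the factors at level $k+2$. Since $N_{k+2}\le N_{k+1}$, their product is multiplied by a number between $1$ and
\[
\exp\Bigl(\sum_{j=1}^{N_{k+2}}\frac{B-1}{N_{k+1}+Aj}\Bigr)\le\exp\Bigl(\frac{(B-1)\ln(1+A)}{A}\Bigr)\le1.05 .
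\]
\end{itemize}
Consequently,
\begin{align}
0.95\,\varphi(N_{\ell_i}/n)\le t_i&\le1.11 &&\text{for all }i,\label{eq:t1}\\
t_i&\le1.11\,\varphi\bigl((1+A)N_{\ell_i}/n\bigr)&&\text{if }\ell_i\ge H.\label{eq:t2}
\end{align}
Moreover, $t_i\ge0.95$ if $\ell_i<H$, and $t_i=\omega(\ell_i)$ if $\ell_i\le H-2$.

Fewer than $n/(16B)$ beams satisfy $N_{\ell_i}<n/(16B)$, because all of them are counted by $N_{\ell_i}$ for the least loaded one. Therefore
\begin{equation}\label{eq:tbar}
0.9\le\bar t\le1.11,\qquad 0.8\,\varphi(N_{\ell_i}/n)\le y_i\le1.25 .
\end{equation}

\begin{lemma}\label{lem:select}
For every $\ell$, the numbers in~\eqref{eq:p} lie in $[0,1]$, and near-tie selection chooses beam $i$ with probability exactly $y_i/n$. Uniformly in $\ell$, its expected loss is at most
\begin{equation}\label{eq:loss}
\frac{1+o(1)}{2\kappa}\cdot\frac1n\sum_i(\omega(\ell_i)-1)^2+O\Bigl(\frac{N_{H-1}}n\Bigr).
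\end{equation}
\end{lemma}

\begin{proof}
If $i\in S$, the preceding bounds force $\ell_i\ge H$ and $N_{\ell_i}<n/(16B)$. In particular $s\le1/(16B)$. A beam $i\in S$ is the base choice only if it is probed and all other probes have load at least $\ell_i$. Hence
\[
q_i\le B(N_{\ell_i}/n)^{B-1}\le0.8\,\varphi(N_{\ell_i}/n)\le y_i ,
\]
so $0\le u_i\le1/2$ on $S$. For $i\notin S$, we have $1\le q_i\le1+(B-1)s$, so $-9/16\le u_i\le1/4$. Since $13/16\le1-s$, every $p(a,b)$ lies in $[0,1]$.

The pair $(a_1,a_2)$ is uniform on $[n]^2$. For $i\in S$, switching therefore increases the probability of choosing $i$ by $u_i/n$. For $i\notin S$, it changes that probability by
\[
\frac{1}{n^2(1-s)}\Bigl[\sum_{a\notin S}(u_i-u_a)^+-\sum_{b\notin S}(u_b-u_i)^+-\sum_{b\in S}u_b\Bigr]
=\frac{n(1-s)u_i-\sum_bu_b}{n^2(1-s)}=\frac{u_i}{n},
\]
because $\sum_bu_b=0$. In both cases the final probability is $(q_i+u_i)/n=y_i/n$.

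For the loss, put $\tau=N_{H-1}/n\ge s$. The event that $a_1$ or $a_2$ has load at least $H-1$ contributes at most $2\tau r^{\max}$. Given any other pair $(a_1,a_2)=(a,b)$, the expected loss is $\Lambda(p(a,b))$, where $\Lambda(x)=\int_0^xF^{-1}$. Since $\bar t=1+O(\eta+\tau)$ and $|q_a-q_b|\le B\tau$,
\[
p(a,b)\le(1+O(\eta))\bigl(\omega(\ell_b)-\omega(\ell_a)\bigr)^++O(\tau).
\]
The function $\Lambda$ is nondecreasing and $r^{\max}$-Lipschitz, and $\Lambda(x)=(1+o(1))x^2/(2\kappa)$ as $x\downarrow0$. Finally, the average of $((\omega(\ell_b)-\omega(\ell_a))^+)^2$ over all pairs is the empirical variance of the $\omega(\ell_i)$. This is at most $n^{-1}\sum_i(\omega(\ell_i)-1)^2$, which proves~\eqref{eq:loss}.
\end{proof}

For a fixed schedule, the seat given to each arrival is deterministic. By Lemma~\ref{lem:select}, the arrival resamples that seat from its conditional law under $\pi$. Hence $\sigma\sim\pi$ at every time of every schedule, and it remains to analyze this one distribution.

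\begin{lemma}\label{lem:moment}
Uniformly over functions $f:\mathbb Z_{\ge0}\to[0,1]$,
\[
\frac1n\ln\E_\pi\exp\Bigl(\sum_if(\ell_i)\Bigr)\le\sum_k\rho(k)\bigl(e^{f(k)}-1\bigr)+O(\gamma^{-3}).
\]
\end{lemma}

\begin{proof}
Under $\pi$, a load vector with $|\ell|=M$ has probability proportional to $w(\ell)/\prod_i\ell_i!$. Let $P(k)$ be proportional to $\prod_{j<k}\mu\chi(j)/(j+1)$. By the definition of $\chi$, this function is constant on $|k-\mu|\le R\gamma$ and attains its maximum there. Normalize that maximum to $1$. Then~\eqref{eq:omega} and~\eqref{eq:w} give
\[
\pi(\ell)=Z^{-1}W(\ell)\prod_i\rho(\ell_i)P(\ell_i),\qquad |\ell|=M,
\]
for a normalizing constant $Z$. Since $W,P\le1$, the expectation in the lemma is at most $Z^{-1}(\sum_k\rho(k)e^{f(k)})^n$.

By Poisson summation, Riemann sums of mesh $1/\gamma$ for a fixed $C_c^\infty$ function have error $O(\gamma^{-5})$, uniformly in the offset. The weights $\psi(x_k)^2/\gamma$ therefore sum to $1+O(\gamma^{-5})$, and $\sum_k\rho(k)=1+O(\gamma^{-3})$. It remains to show that $\ln(1/Z)\le O(n\gamma^{-3})$.

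Let $X_1,\dots,X_n$ be independent, with law proportional to these weights. They satisfy $|X_i-\mu|\le R\gamma$ and $X_i<H$, so $W=P=1$ on their support. Thus
\[
Z\ge(1-O(\gamma^{-5}))^n\,\Pr(X_1+\dots+X_n=M).
\]
Since $\int x\psi^2=0$, we have $\E X_i=\mu+O(\gamma^{-4})$. Since $\psi(0)>0$, there is a constant $\varepsilon_0>0$ such that every integer within $\varepsilon_0\gamma$ of $\mu$ has probability at least $\varepsilon_0/\gamma$.

Let $d=\lceil C(\sqrt n+n\gamma^{-5})\rceil$, where $C$ is a sufficiently large constant. By Chebyshev's inequality, with probability at least $1/2$ the first $n-d$ variables sum to within $d(\varepsilon_0\gamma-1)$ of $(n-d)\mu$. The amount still needed to reach $M$ is then a sum of $d$ integers, each within $\varepsilon_0\gamma$ of $\mu$. Hence $\Pr(\sum_iX_i=M)\ge\frac12(\varepsilon_0/\gamma)^d$. Finally, $d\ln\gamma=O(n\gamma^{-3})$ because $\gamma\le n^{1/7}$.
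\end{proof}

For $k\ge H-1$ we have $x_k\ge1-1/\gamma$, so $\psi(x_k)=0$. Taking $f=\one\{k\ge H-1\}$ in Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:warm}
\ln\E_\pi e^{N_{H-1}}=O(n\gamma^{-3}).
\end{equation}

\begin{lemma}\label{lem:tail}
Under $\pi$, $\Pr(L_{\max}>K)=O(n^{-3/2})$.
\end{lemma}

\begin{proof}
For $m\le M$, let $Z_m=\sum_{\sigma\in[n]^m}w(\ell(\sigma))$. Define the probability distribution
\[
\pi_m(\ell)=\frac{m!\,w(\ell)}{Z_m\prod_i\ell_i!},\qquad |\ell|=m .
\]
Summing over the last seat and using~\eqref{eq:tbar} gives $Z_{m+1}\ge0.9nZ_m$.

Fix an integer $h\ge H$ and a real $a>0$, and write $Y_h=\sum_i(\ell_i-h)^+$. Consider $\ell$ with $|\ell|=M$, $N_h\le a$ and $Y_h=y$, and let $\ell'_i=\min\{\ell_i,h\}$. Build $\ell$ from $\ell'$ one user at a time. By~\eqref{eq:t2}, each step multiplies $w$ by at most $1.11(16B(1+A)a/n)^{B-1}$. Also $M!/(M-y)!\le M^y$ and $\prod_i\ell_i!/\ell_i'!\ge\mu^y$. Hence
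\[
\pi_M(\ell)\le\xi^y\,\pi_{M-y}(\ell'),\qquad \xi=C_0(a/n)^{B-1},\qquad C_0=2(16B(1+A))^{B-1}.
\]
Each $\ell'$ arises from at most $\binom{a+y-1}{y}$ such vectors $\ell$. Therefore $\Pr(N_h\le a,\,Y_h=y)\le\binom{a+y-1}{y}\xi^y$. Summing over $y$ gives
\begin{equation}\label{eq:gf}
\E_\pi\bigl[z^{Y_h}\one\{N_h\le a\}\bigr]\le(1-\xi z)^{-a}\le e^{2\xi za}\qquad\text{if }0<\xi z\le1/2 .
\end{equation}

Put $s_j=\max\{e^{-B^j}/(7C_0),\,n^{-3/4}\}$, so that $s_{j+1}\ge7C_0s_j^B$. By~\eqref{eq:warm}, $\Pr(N_H>s_0n)\le e^{-\Omega(n)}$. Apply~\eqref{eq:gf} with $h=H+j$, $a=s_jn$ and $z=e$. Since $N_{h+1}\le Y_h$,
\[
\Pr\bigl(N_{H+j}\le s_jn,\ N_{H+j+1}>s_{j+1}n\bigr)\le e^{-(1-2e/7)s_{j+1}n}\le e^{-n^{1/4}/5}.
\]
For $j^*=\lceil\log_B\ln n\rceil$, it follows that $N_{H+j^*}\le n^{1/4}$ except with probability $o(n^{-3/2})$.

Finally, apply~\eqref{eq:gf} with $h=H+j^*$, $a=n^{1/4}$ and $z=\sqrt n$. Its right side is at most $e^{2C_0}$, so $\Pr(Y_{H+j^*}\ge3)=O(n^{-3/2})$. Outside this event,
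\[
L_{\max}\le H+j^*+2\le\mu+\gamma+\log_B\ln n+4=K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:tail}, Algorithm~\ref{alg} respects the cap. Apply Lemma~\ref{lem:moment} with $f=(\omega-1)^2\le\eta^2$. Jensen's inequality, Lemma~\ref{lem:omega} and~\eqref{eq:warm} give
\[
\E_\pi\frac1n\sum_i(\omega(\ell_i)-1)^2\le\frac{Q_\beta(\psi)+o(1)}{\gamma^2},
\qquad \E_\pi\frac{N_{H-1}}{n}=O(\gamma^{-3}).
\]
Removing one seat changes the first average by at most $1/n=o(\gamma^{-2})$ and does not increase $N_{H-1}$. By~\eqref{eq:loss}, every arrival of every schedule has expected loss at most $(Q_\beta(\psi)+o(1))/(2\kappa g^2)$. Thus $\limsup2\kappa g^2\delta^*\le Q_\beta(\psi)$ for every smooth profile $\psi$. Lemma~\ref{lem:var} and part (a) complete the proof.
\end{proof}

\section{Performance Evaluation}\label{sec:eval}

We now compare the optimum with two baseline schemes. The comparison is analytical.

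\subsection{Baseline schemes}

\begin{itemize}
\item \textbf{Occasional second choice}. Give an arrival the choice between $a_1$ and $a_2$ when $U\le\theta$, and assign it to $a_1$ otherwise. Since $U$ is independent of the beams, this is the partial two-choice model of~\cite{bk}. Their rule has maximum load $\mu+O(\theta^{-1}\log M)$ with high probability in $M$. The loss is at most $\Lambda(\theta)=O(\theta^2)$, which gives headroom $O(\delta^{-1/2}\log M)$ at loss $\delta$. In the range of Corollary~\ref{cor:main}, the optimal headroom is $\log_B\ln n+(1.946\ldots+o(1))/\sqrt{\kappa\delta}$.
\item \textbf{CCBM association rule}. For an integer weight $K_p$, the arrival chooses the probe that maximizes $(K_p-\ell_{a_j})^+r_j$, with ties going to the stronger probe. This is~\eqref{eq:ccbm}, extended to the case in which all probed beams are full. In~\cite{li} the weight is also the cap. We allow any $K_p\ge K$, which only helps the rule.
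\end{itemize}

\subsection{Limits of the multiplicative penalty}

\begin{theorem}\label{thm:ccbm}
Let the qualities be the order statistics of $B$ independent uniform variables on $[0,r^{\max}]$. Assume~\eqref{eq:regime} and $g\le n^{1/7}$. If the CCBM association rule with some weight $K_p\ge K$ is $(K,\delta)$-feasible, then
\[
g=\Omega(\ln n)\qquad\text{and}\qquad \delta=\Omega\Bigl(\frac{\ln n}{g^2}\Bigr)=\Omega(\ln n)\cdot\delta^*(n,M,K).
\]
\end{theorem}

\begin{proof}
Scale so that $r^{\max}=1$. Put $\Delta=K-\mu$ and $G=K_p-\mu\ge\Delta$. Under churn, the loads at the starts of rounds form a finite Markov chain. Its time-averaged law converges to a stationary law, and we consider one round under that law. Let $\mathcal G$ be the event that the round starts with $L_{\max}\le K$, so that $\Pr(\mathcal G)\ge1-1/n$. Let $\ell$ and $\ell^-$ be the loads before and after the departure.

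\emph{Step 1: the cap forces $\Delta^2/G=\Omega(\ln n)$.}
Let $v(k)=\E[\one_{\mathcal G}\,|\{i:\ell_i^-=k\}|]/n$. On $\mathcal G$, the numbers $K-\ell_i^-$ are nonnegative and have average at most $2\Delta$. By Markov's inequality, some $k_0\in[K-4\Delta,K]$ has $v(k_0)\ge1/(10\Delta)$.

Condition on $\mathcal G$ and $\ell^-$, and view the probes before sorting. Suppose that one has quality $r$ and load $k\le K$, with $c=K_p-k\ge1$. It beats a probe on beam $i$ with probability at least $rc/(c+K-\ell_i^-)$. By Jensen's inequality, it beats a probe on a random beam with probability at least $rc/(c+2\Delta)$. The other $B-1$ probes are independent, and $B\int_0^1r^{B-1}dr=1$. Hence the arrival joins a beam of load $k$ with probability at least $\theta_kv(k)$, where
\[
\theta_k=\Bigl(1+\frac{2\Delta}{K_p-k}\Bigr)^{1-B}.
\]
By stationarity, the probability of joining a beam of load $k$ equals the probability of departing from a beam of load $k+1$. For $k<K$, the latter is at most $(K/\mu)(v(k+1)+2/n)$. Therefore
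\begin{equation}\label{eq:cross}
v(k+1)\ge\frac\mu K\,\theta_k\,v(k)-\frac2n,\qquad k_0\le k<K .
\end{equation}

We claim that the sum of $\ln(1/\theta_k)$ over $k_0\le k\le\min\{K,K_p-1\}$ is $O(\Delta^2/G)$. If $G\ge2\Delta$, each of the $O(\Delta)$ terms is $O(\Delta/G)$. If $G<2\Delta$, the sum is at most $B\sum_{1\le c\le5\Delta}\ln(1+2\Delta/c)=O(\Delta)$. This proves the claim. Also $\Delta\ln(K/\mu)\le\Delta^2/\mu=o(\ln n)$ by~\eqref{eq:regime}.

Suppose that $\Delta^2/G=o(\ln n)$ along a subsequence. Since $\Delta\le2n^{1/7}$, iterating~\eqref{eq:cross} gives
\[
v(K)\ge n^{-o(1)}/\Delta-O(\Delta/n)=n^{-o(1)}/\Delta .
\]
If $K_p>K$, the arrival breaks the cap with probability at least $\theta_Kv(K)\ge n^{-o(1)}/\Delta>1/n$. If $K_p=K$, then $\Delta=G=o(\ln n)$. By Jensen's inequality, all probes then have load $K$ with probability at least $v(K)^B\ge n^{-o(1)}>1/n$. Both cases contradict feasibility.

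Thus $\Delta\ge\Delta^2/G=\Omega(\ln n)$. It follows that $g\sim\Delta$, that $g=\Omega(\ln n)$, and that $G=O(g^2/\ln n)=o(\mu)$.

\emph{Step 2: the loss is $\Omega(1/G)$.}
Let $c(k)=(K_p-k)^+$. Write $c_j=c(\ell^-_{a_j})$, and let $c_*$ be this value for the chosen probe. Stationarity of $\sum_i\sum_{k<\ell_i}c(k)$ gives
\[
\E c_*=\E\sum_i\frac{\ell_i}{M}\,c(\ell_i-1)\le\E\frac1n\sum_ic(\ell_i-1)\le\E c_1+1 .
\]
The first inequality is Chebyshev's sum inequality, since $c$ is nonincreasing.

The rule always has $c_*\ge c_1$, and it has $c_*\ge c_2$ whenever $r_2c_2>r_1c_1$. Moreover, $\Pr(r_2/r_1\le x)=x^{B-1}\le x$ for $x\in[0,1]$. With the convention $0/0=0$, we obtain
\[
\E\frac{((c_2-c_1)^+)^2}{c_2}\le\E(c_*-c_1)\le1 .
\]
On $\mathcal G$, the conditional mean of $c_2$ given $\ell^-$ is $G+1/n$. The Cauchy--Schwarz inequality gives $\E[\one_{\mathcal G}(c_2-c_1)^+]\le\sqrt{G+1}$. By Jensen's inequality, the conditional mean of $(c_2-c_1)^+$ on $\mathcal G$ is at least half the mean absolute deviation of the entries of $\ell^-$. Hence the laws of $(\ell_i-\mu)/\sqrt G$, for a uniformly random beam $i$, are tight.

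Suppose that $G\delta\to0$ along a subsequence. Choose $T\ge M^2$ so large that the time-averaged law is within $1/n$ of the stationary law. Pass to a weakly convergent subsequence, and apply Lemma~\ref{lem:drift} with $\gamma=\sqrt G$ and $b=J=0$. It gives a locally absolutely continuous $\psi$ with $\int\psi^2=1$ and $\psi'=0$, which is impossible. Therefore $\delta=\Omega(1/G)=\Omega(\ln n/g^2)$. The comparison with $\delta^*$ follows from Theorem~\ref{thm:main}(b).
\end{proof}

The proof shows why tuning cannot close the gap. In~\eqref{eq:ccbm}, one weight governs both typical and extreme beams. To keep the heaviest beam under the cap, the rule confines typical loads to a window of width $O(g/\sqrt{\ln n})$ and pays for that concentration. The optimal policy lets typical loads spread over a window of width $\Theta(g)$.

\section{Conclusions}

This paper determined the asymptotically optimal trade-off between link quality and maximum beam load under uniform probing and schedules fixed in advance, for diverging slack $g=O(\sqrt\mu)$ with $g\le n^{1/7}$. Under our two assumptions, the law of the link qualities enters only through the near-tie density $\kappa$. For independent uniform qualities, the multiplicative penalty of CCBM, with any weight at least the cap, either violates the cap or loses at least a logarithmic factor more than necessary.

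The restriction $g\le n^{1/7}$ is not needed for the general lower bound, and we leave its removal from the upper bound open. The matching policy uses a central view of the loads, and we have not analyzed its computational cost. The results do not cover probing sets chosen from learned or load information, including the attention-based selection of~\cite{li}, or spatially uneven demand.

\appendices
\section{Proof of Lemma~\ref{lem:var}}\label{app:var}

Let $\psi\in\mathcal A$ have $Q_\beta(\psi)<\infty$. Multiply it by a smooth cutoff with values in $[0,1]$ that equals $1$ on $[-L,\infty)$, vanishes on $(-\infty,-2L]$, and has derivative $O(1/L)$. After normalization the mean is still nonnegative, and $Q_\beta$ converges to $Q_\beta(\psi)$ as $L\to\infty$. We may therefore assume that $\psi$ has compact support. Then $\psi\in H^1$, and integration by parts gives
\begin{equation}\label{eq:parts}
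Q_\beta(\psi)=4\int(\psi')^2+\beta^4\int x^2\psi^2-2\beta^2 .
\end{equation}
Translating $\psi$ to the left until its mean is zero does not increase~\eqref{eq:parts}.

Next, translate slightly further left, mollify, add a small nonnegative bump that is positive on $[-1/2,1/2]$, and normalize. This approximates $\psi$ in $H^1$ by smooth nonnegative functions with uniformly bounded compact supports in $(-\infty,1)$. The means $m$ of the corresponding densities tend to zero. Pushing each density forward by $x\mapsto(x-m)/(1+|m|)$ produces a smooth profile. By~\eqref{eq:parts}, the values of $Q_\beta$ converge to $Q_\beta(\psi)$. This proves the first claim. Finiteness of $\I(\beta)$ holds because smooth profiles exist.

For $\beta=0$, we use the following classical fact~\cite{airy}. For $\lambda>0$, the operator $-d^2/dy^2+\lambda y$ on $(0,\infty)$, with a Dirichlet condition at $0$, has lowest eigenvalue $\alpha\lambda^{2/3}$ and positive eigenfunction $\operatorname{Ai}(\lambda^{1/3}y-\alpha)$. With $y=1-x$, this gives
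\begin{equation}\label{eq:airy}
\int(\psi')^2+\lambda\int y\psi^2\ge\alpha\lambda^{2/3}\qquad\text{for all }\lambda>0,\ \psi\in\mathcal A.
\end{equation}
Since $\int y\psi^2\le1$, the choice $\lambda_*=(2\alpha/3)^3$ yields $\int(\psi')^2\ge4\alpha^3/27$.

The normalized eigenfunction for $\lambda_*$ also satisfies the inequality in~\eqref{eq:airy} for all $\lambda$, with equality at $\lambda_*$. Differentiating in $\lambda$ there shows that $\int y\psi^2=\frac23\alpha\lambda_*^{-1/3}=1$. It therefore lies in $\mathcal A$ and attains the bound. Hence $\I(0)=16\alpha^3/27$.

For $\beta>0$, the quadratic form~\eqref{eq:parts} is that of a harmonic oscillator with eigenvalues $0,4\beta^2,8\beta^2,\dots$. Its ground state $\psi_0$ is the square root of the $\mathcal N(0,\beta^{-2})$ density. For every smooth profile, the Cauchy--Schwarz inequality gives
\[
Q_\beta(\psi)\ge4\beta^2\bigl(1-\langle\psi,\psi_0\rangle^2\bigr)\ge4\beta^2\int_1^\infty\psi_0^2 .
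\]
Thus $\I(\beta)>0$. \qed

\section{Proof of Lemma~\ref{lem:excess}}\label{app:excess}

Let $d=\lfloor n/4\rfloor$. We first adapt the layered lower bound of~\cite{abku}. We claim that there is a constant $C_1=C_1(B)$ with the following property. If $N_h\ge sn$ for some $0<s\le1/e$, and $d$ further users arrive, then under any policy
\begin{equation}\label{eq:force}
L_{\max}\ge h+\log_B\ln n-\log_B\ln(1/s)-C_1
\end{equation}
with probability at least $1/2$.

Divide the arrivals into phases $j=0,1,\dots$ of lengths $\lfloor2^{-j-3}n\rfloor$. Put $s_0=s$ and $s_{j+1}=2^{-j-5}(s_j/2)^B$. Suppose that $s_{j+1}\ge n^{-1/2}$ and that phase $j$ starts with $N_{h+j}\ge s_jn$. As long as $N_{h+j+1}<s_{j+1}n$, at least $s_jn/2$ beams have load exactly $h+j$. An arrival probes only such beams with probability at least $(s_j/2)^B$, and it must then increase $N_{h+j+1}$.

The phase has at least $2^{-j-4}n$ arrivals. By comparison with a binomial variable of mean at least $2s_{j+1}n$, it ends with $N_{h+j+1}\ge s_{j+1}n$ except with probability at most $e^{-\sqrt n/4}$. The recursion gives $\ln(1/s_j)\le C_2B^j\ln(1/s)$ for a constant $C_2=C_2(B)\ge1$. Hence $s_j\ge n^{-1/2}$ whenever $j\le\log_B\ln n-\log_B\ln(1/s)-\log_B(2C_2)$. A union bound over these phases proves~\eqref{eq:force} with $C_1=1+\log_B(2C_2)$. If there are no such phases, \eqref{eq:force} already follows from $L_{\max}\ge h$.

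Now fix the start of a round of the churn schedule, with level counts $N_h$. Continue instead with the departure of $d$ uniformly random users, followed by $d$ arrivals. Since the policy is online, this does not change its earlier behavior. Let $N_h'$ be the level counts after the departures.

Put $h_0=\lceil\mu+g+C_1\rceil+1$, and consider $h=h_0+j\le K$ with $j\ge0$. For $s=e^{-B^j}$, the right side of~\eqref{eq:force} exceeds $K$. Feasibility therefore implies $\Pr(N'_h\ge sn)\le2/n$, and so $\E N_h'\le ne^{-B^j}+2$.

We have $d\le M/2$, $h\le K\le M/4$ and $h_0\le2\mu$. Any $h$ specified users all survive the departures with probability at least
\[
(1-2h/M)^d\ge e^{-h/\mu}\ge e^{-2-j}.
\]
Hence $\E N_h\le e^{2+j}(ne^{-B^j}+2)$. Since $j\le\log_B\ln n$, we conclude that
\[
\E\sum_i\bigl(\min\{\ell_i,K\}-\mu-g\bigr)^+\le(C_1+2)n+\sum_{h=h_0}^{K}\E N_h=O(n).
\]
This proves the lemma. \qed

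\begin{thebibliography}{99}
\bibitem{li} Z. Li, X. Luo, M. Chen, C. Xu, S. Mao, and Y. Liu, ``Contextual combinatorial beam management via online probing for multiple access mmWave wireless networks,'' arXiv:2412.10385, 2024.
\bibitem{beth} D. Bethanabhotla, O. Bursalioglu, H. Papadopoulos, and G. Caire, ``Optimal user-cell association for massive MIMO wireless networks,'' arXiv:1407.6731, 2014.
\bibitem{alizadeh} A. Alizadeh and M. Vu, ``Load balancing user association in millimeter wave MIMO networks,'' arXiv:1806.00985, 2018.
\bibitem{weedage} L. Weedage, C. Stegehuis, and S. Bayhan, ``Beam-align: Distributed user association for mmWave networks with multi-connectivity,'' arXiv:2206.13166, 2022.
\bibitem{abku} Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal, ``Balanced allocations,'' \emph{SIAM J. Comput.}, vol. 29, no. 1, 1999.
\bibitem{bcsv} P. Berenbrink, A. Czumaj, A. Steger, and B. V\"ocking, ``Balanced allocations: The heavily loaded case,'' \emph{SIAM J. Comput.}, vol. 35, no. 6, 2006.
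\bibitem{bk} N. Bansal and W. Kuszmaul, ``Balanced allocations: The heavily loaded case with deletions,'' in \emph{Proc. IEEE FOCS}, 2022; arXiv:2205.06558.
\bibitem{bkss} M. A. Bender, W. Kuszmaul, E. Shi, and R. Silver, ``History-independent load balancing,'' arXiv:2602.11953, 2026.
\bibitem{ptw} Y. Peres, K. Talwar, and U. Wieder, ``Graphical balanced allocations and the $(1+\beta)$-choice process,'' \emph{Random Struct. Algorithms}, vol. 47, no. 4, 2015.
\bibitem{berry} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 5, 2002.
\bibitem{kim} J. Kim and R. S. Randhawa, ``The value of dynamic pricing in large queueing systems,'' \emph{Oper. Res.}, vol. 66, no. 2, 2018.
\bibitem{huber} P. J. Huber, \emph{Robust Statistics}. Wiley, 1981.
\bibitem{bercher} J.-F. Bercher and C. Vignat, ``On minimum Fisher information distributions with restricted support and fixed variance,'' \emph{Inf. Sci.}, vol. 179, no. 22, 2009.
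\bibitem{bjp} T. Bonald, M. Jonckheere, and A. Prouti\`ere, ``Insensitive load balancing,'' in \emph{Proc. ACM SIGMETRICS/Performance}, 2004.
\bibitem{airy} O. Vall\'ee and M. Soares, \emph{Airy Functions and Applications to Physics}. Imperial College Press, 2004.
\end{thebibliography}

\end{document}
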